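\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\Ob}{\mathcal O}
\newcommand{\MM}{\mathfrak M}
\newcommand{\mm}{\mathfrak m}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avg}[1]{\frac1{|#1|}\int_{#1}}

\title[Uniform observability of point-source waves]{Observability of Three-Dimensional Point-Source Waves from Exterior Measurable Sets: Bounds Uniform in Position and Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

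\begin{document}
\begin{abstract}
We study partial observations of the wave
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{j=1}^Mq_j(t)\,\delta_{z_j}
\quad\text{in }(0,\infty)\times\R^3,
\]
emitted from rest in a homogeneous medium, with $q_j\in H^1_0(0,T)$. The sources lie in a ball and need not be separated. The wave is recorded on a measurable part of a concentric exterior shell, or on a measurable set of far-field directions, of relative measure $\gamma>0$. With $C$ depending only on the proportions of the shell, we prove the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The terminal energy is at most $(2/\gamma)^{CM}$ times the normalized recorded energy, for all positions and all $T$. The linear growth of the exponent in $M$ is optimal.
\item Among waves with at most $M$ sources, the terminal state is a Lipschitz function of the recording, even when the positions are unknown.
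\item A time-harmonic field of $M$ monopoles satisfies a Remez inequality on the shell, with constant $(2/\gamma)^{CM}$ at every frequency. In the far field this is an inequality of Tur\'an--Nazarov type for exponential sums restricted to the sphere.
\end{enumerate}
We also bound the coercivity constant of every configuration from below in terms of its mutual distances. The worst long-time rate is $T^{-2(M-1)}$, and all collinear arrays have this rate.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The observation problem}
Fix $k,\rho>0$ and put $c=\sqrt{k/\rho}$ and $\kappa_0=\rho^2c/(4\pi k)$. Sources at distinct points $z_1,\dots,z_M\in\R^3$, with real amplitudes $q_j\in H^1_0(0,T)$ extended by zero, emit the wave
\begin{equation}\label{eq:wave}
w(t,x)=\frac{\rho}{4\pi}\sum_{j=1}^M\frac{q_j(t-|x-z_j|/c)}{|x-z_j|}.
\end{equation}
Let $\E(w)=\frac12\int(\rho^{-1}|\nabla w|^2+k^{-1}|\partial_tw|^2)\dd x$ be its energy at any time $t\ge T$. For a measurable set of directions $\Gamma\subset\Sph$ of positive area, define
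\[
\Ob_\Gamma(w)=\frac{\kappa_0}{|\Gamma|}\int_\Gamma\int_\R
\Big|\sum_jq_j'(s+\theta\cdot z_j/c)\Big|^2\dd s\dd\theta .
\]
Ammari and Sini \cite[Theorems 3.2 and 4.1]{AS} proved that
\begin{equation}\label{eq:AS}
\E(w)=\Ob_{\Sph}(w),\qquad
c_T:=\inf_{q\ne0}\frac{\E(w)}{\kappa_0\sum_j\norm{q_j'}_{L^2}^2}>0 .
\end{equation}
Their reconstruction of the amplitudes uses all directions and known positions. They point out that partial observations and unknown positions raise further stability questions. We treat both difficulties together.

We also allow receivers at a finite distance. Fix $0<\delta<1/4$, let
\[
\Omega=\{x\in\R^3:1+\delta<|x|<1/\delta\},
\]
and suppose that $|z_j|\le R$ for all $j$. For a measurable set $E\subset R\Omega$ of positive volume, put
\[
\Ob_E(w)=\frac{4\pi cR^2}{k\,|E|}\int_E\int_0^\infty|\partial_tw(t,x)|^2\dd t\dd x .
\]
The integrand vanishes for $t>T+(1+1/\delta)R/c$, so this recording has finite duration. Every bounded set at positive distance from the source ball lies in such a shell.

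The question is whether $\Ob_E$ or $\Ob_\Gamma$ controls $\E$ with a constant that sees only the \emph{number} of sources. A direct compactness argument does not apply. The frequency is unbounded, and the sources may cluster at many different scales, with very large amplitudes that almost cancel.

\subsection{Motivations}

\subsubsection{Unknown sources}
The difference of two waves of the form \eqref{eq:wave} has the same form, with at most $2M$ sources. If the second wave approximates the first, these sources come in nearly coincident pairs. An inequality that needs no separation therefore gives stability for the nonlinear problem with unknown positions.

\subsubsection{Zones of quiet}
In active sound control one places and drives an array so that a prescribed region stays quiet \cite{NE}. An inequality that is uniform in the positions limits what any such design can achieve.

\subsection{Related results and the present contribution}
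\paragraph{\emph{Point sources.}}
The terminal control problem is studied in \cite{AS} and, in one dimension, in \cite{AS1}. For the identification of point sources see \cite{EH,KY}. El Badia and Nara \cite{EN} reconstruct Helmholtz monopoles from complete Cauchy data, and El Badia and El Hajj \cite{EE} prove H\"older stability for point sources from complete boundary data. Griesmaier and Sylvester \cite{GS} obtain stable far-field splitting and data completion when the sources are far enough apart and the missing aperture is small enough. Fannjiang and Nguyen \cite{FN} study spherical Fourier data of separated clouds; the row-sum argument used there requires a separation of order $M^{2/3}$ wavelengths.

\medskip
\paragraph{\emph{Propagation of smallness.}}
For general solutions of the Helmholtz equation, the constants in doubling and three-ball inequalities grow exponentially with the frequency \cite{DF,BM}. Sparse sums behave better. Nazarov \cite{N} proved that $f(t)=\sum_{j\le M}a_je^{i\lambda_jt}$, with real $\lambda_j$, satisfies
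\[
\sup_{[0,1]}|f|\le(C/|E|)^{M-1}\sup_E|f|,\qquad E\subset[0,1];
\]
see \cite{Fr} for a recent proof and \cite{FM} for several variables. Restriction to a real line preserves exponential sums, but the sphere contains no real line, and a sum of spherical waves is not an exponential sum. Moreover, an almost nonradiating cluster has a Fourier transform that is much smaller on the sphere than near it. Inequalities on subsets of $\R^3$ thus do not transfer to $\Sph$.

\medskip
\paragraph{\emph{Main contributions.}}
We show that, outside a ball containing $M$ monopoles, the frequency can be replaced by $M$ in the propagation of smallness. We work on the complex lines contained in the complexified sphere. The corresponding test functions are those of the algebraic method in \cite{EN}, and differentiation along these lines is the Newman--Penrose operator \cite{NP}. It yields operators each of which removes exactly one source. We estimate them through logarithmic derivatives, following Nazarov \cite{N}. Their symbols vanish in the directions that join two sources, so Nazarov's induction does not close. The main new step is a division estimate on a random triadic grid, Proposition~\ref{prop:split}, which undoes the elimination at a total cost $C^M$. The idea of randomizing a grid is borrowed from \cite{NTV}.

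\subsection{Main theorems}
In both statements $|z_j|\le R$, the sets $E\subset R\Omega$ and $\Gamma\subset\Sph$ are measurable, and
\[
|E|=\gamma|R\Omega|,\qquad|\Gamma|=4\pi\gamma,\qquad0<\gamma\le1 .
\]
The constant $C$ depends only on $\delta$. In assertions that do not involve $E$ it is absolute, and the positions are then unrestricted.

\begin{theorem}[Uniform observability]\label{thm:time}
Let $T>0$, $q\in H^1_0(0,T)^M$, and let $\Ob$ denote $\Ob_E$ or $\Ob_\Gamma$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The wave \eqref{eq:wave} satisfies $\E(w)\le(2/\gamma)^{CM}\,\Ob(w)$.
\item If $\widetilde w$ is another such wave, with at most $M$ sources anywhere in the same ball, then
\[
\E(w-\widetilde w)\le(2/\gamma)^{CM}\,\Ob(w-\widetilde w).
\]
\item For every $j$,
\[
\kappa_0\norm{q_j'}_{L^2}^2\prod_{l\ne j}
\Big(\frac{|z_j-z_l|}{McT+|z_j-z_l|}\Big)^2\le(2/\gamma)^{CM}\,\Ob(w).
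\]
\item For either kind of observation, a constant for which \textup{(i)} holds for all arrays and all sets of relative measure $\gamma$ is at least $\gamma^{-(2M-2)}$.
\end{enumerate}
\end{theorem}

The theorem rests on a statement at one frequency. For $\varkappa>0$ and $a\in\C^M$ let
\[
U(x)=\sum_ja_j\frac{e^{-i\varkappa|x-z_j|}}{|x-z_j|},\qquad
F(\theta)=\sum_ja_je^{i\varkappa\theta\cdot z_j}.
\]
Thus $F$ is the far field of $U$, that is, $re^{i\varkappa r}U(r\theta)\to F(\theta)$ uniformly as $r\to\infty$.

\begin{theorem}[Frequency-independent Remez inequalities]\label{thm:freq}
For every $\varkappa>0$,
\begin{align}
\sup_{\Sph}|F|+R\sup_{R\Omega}|U|
&\le(2/\gamma)^{CM}R\Big(\avg E|U|^2\Big)^{1/2},\label{eq:near}\\
\sup_{\Sph}|F|&\le(2/\gamma)^{CM}\Big(\avg\Gamma|F|^2\Big)^{1/2},\label{eq:far}\\
|a_j|\prod_{l\ne j}\frac{\varkappa|z_j-z_l|}{M+\varkappa|z_j-z_l|}
&\le C^M\sup_{\Sph}|F|\qquad(1\le j\le M).\label{eq:coef}
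\end{align}
\end{theorem}

Theorem~\ref{thm:freq} is proved in Sections~\ref{sec:lines}--\ref{sec:near}. Section~\ref{sec:time} deduces Theorem~\ref{thm:time} and its consequences for source locations, quiet zones and the control cost.

\section{Far fields on complex lines}\label{sec:lines}

\subsection{Conventions and elimination factors}
A dilation reduces Theorem~\ref{thm:freq} to $\varkappa=1$, which we assume until Section~\ref{sec:time}. Let $Z$ be the set of sources and $a_z$ the amplitude at $z\in Z$. Dot and cross products are bilinear, $|\cdot|$ is the Hermitian norm of a vector or tensor, and $e_1,e_2,e_3$ is the standard basis. The value of $C$ may change from line to line.

A \emph{frame} is a pair $(\theta,\zeta)$ with $\zeta=u+iv$, where $(u,v,\theta)$ is a positively oriented orthonormal basis of $\R^3$. The line $\tau\mapsto\theta+\tau\zeta$ lies in the quadric
\[
\mathcal Q=\{\xi\in\C^3:\xi\cdot\xi=1\},
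\]
and $|\im(\theta+\tau\zeta)|=|\tau|$. These lines cover $\mathcal Q$. Indeed, if $t=|\im\xi|>0$, take $v=t^{-1}\im\xi$. The real part of $\xi$ is orthogonal to $v$ and has length $\sqrt{1+t^2}$, so it equals $\theta+tu$ for a suitable frame.

Define $\Pi(\xi)x=2^{-1/2}\big(x-(\xi\cdot x)\xi-i\,\xi\times x\big)$. Using $\theta\times\zeta=-i\zeta$ and $\zeta\times\bar\zeta=-2i\theta$, one checks on the basis $\theta,\zeta,\bar\zeta$ that
\begin{equation}\label{eq:Pi}
\Pi(\theta+\tau\zeta)x=(\zeta\cdot x)\,\eta(\tau),\qquad
\eta(\tau)=\frac{\bar\zeta-2\tau\theta-\tau^2\zeta}{\sqrt2},\qquad
|\eta(\tau)|=1+|\tau|^2 .
\end{equation}
For $I,J\subset Z$ introduce the tensor-valued function
\[
F_{I,J}(\xi)=\sum_{z\in I}a_ze^{i\xi\cdot z}\bigotimes_{y\in J}\Pi(\xi)(z-y),
\qquad\norm{F_{I,J}}=\sup_{\Sph}|F_{I,J}| .
\]
We abbreviate $F_I=F_{I,\emptyset}$. The factor indexed by $y$ eliminates the source at $y$, so $F_{I,J}=F_{I\setminus J,J}$. The norm does not depend on the choice of origin. Writing $\lambda_x=\zeta\cdot x$, we obtain from \eqref{eq:Pi}
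\begin{equation}\label{eq:line}
\begin{gathered}
F_{I,J}(\theta+\tau\zeta)=\Lambda_{I,J}(e^{i\tau\lambda})\,\eta(\tau)^{\otimes\#J},\\
\Lambda_{I,J}(\phi):=\sum_{z\in I}a_ze^{i\theta\cdot z}\phi(\lambda_z)\prod_{y\in J}(\lambda_z-\lambda_y).
\end{gathered}
\end{equation}
In particular the order of the tensor factors is immaterial on $\mathcal Q$. For real $x$ we have $|\lambda_x|=|\theta\times x|\le|x|$.

\subsection{Growth estimates}
\begin{lemma}\label{lem:newton}
Let $\Lambda(\phi)=\sum_{j=1}^mb_j\phi(\lambda_j)$ with $|\lambda_j|\le d$. For $t>0$ put $A=\max_{|\tau|\le t}|\Lambda(e^{i\tau\lambda})|$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p$ is monic of degree $n$, with all zeros in $|\lambda|\le d$, then $|\Lambda(p)|\le n!\,t^{-n}e^{dt}A$.
\item If $\phi$ is holomorphic near the convex hull $K$ of the $\lambda_j$, then
\[
|\Lambda(\phi)|\le e^{dt}A\sum_{n<m}t^{-n}\max_K|\phi^{(n)}| .
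\]
\end{enumerate}
\end{lemma}
\begin{proof}
Cauchy's inequality gives $|\Lambda(\lambda^n)|\le n!\,t^{-n}A$. Hence
\[
|\Lambda(p)|\le A\sum_j\binom njd^j(n-j)!\,t^{j-n}\le n!\,t^{-n}e^{dt}A .
\]
For (ii), replace $\phi$ by its Newton interpolant $\sum_{n<m}\phi[\lambda_1,\dots,\lambda_{n+1}]\prod_{j\le n}(\lambda-\lambda_j)$. By the Hermite--Genocchi formula, the divided difference is at most $\max_K|\phi^{(n)}|/n!$ in modulus. Now apply (i).
\end{proof}

For a given pair $I,J$ put
\[
\MM(t)=\sup\{|F_{I,J}(\xi)|:\xi\in\mathcal Q,\ |\im\xi|\le t\}.
\]
Let $F_{I,J}=\sum_\ell Y_\ell$ be the expansion in spherical harmonics, and let $\beta_\ell$ be the $L^2$ norm of $Y_\ell$ for normalized area. Since $F_{I,J}$ is entire, $\beta_\ell$ decays faster than any exponential, and the expansion converges to $F_{I,J}$ on all of $\mathcal Q$. Let $P_\ell$ be the Legendre polynomials. For $\xi\in\mathcal Q$, the addition theorem at the pair $\xi,\bar\xi$ and Schur orthogonality give
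\begin{equation}\label{eq:gutzmer}
|Y_\ell(\xi)|^2\le(2\ell+1)P_\ell(|\xi|^2)\beta_\ell^2,\qquad
\int_{SO(3)}|F_{I,J}(g\xi)|^2\dd g=\sum_\ell P_\ell(|\xi|^2)\beta_\ell^2 .
\end{equation}
Here $|\xi|^2=1+2|\im\xi|^2$. We recall that
\begin{equation}\label{eq:legendre}
P_\ell(1+2x)=\sum_{n=0}^\ell\binom\ell n\binom{\ell+n}nx^n,\qquad
|P_\ell(x)|\le\big(|x|+|x^2-1|^{1/2}\big)^\ell\quad(x\in\C).
\end{equation}
Since $\binom{2\ell}\ell\ge4^\ell/(2\ell+1)$ and $2\ell+1\le3^\ell$, it follows for $t\ge1$ that
\begin{equation}\label{eq:beta}
t^\ell\beta_\ell\le\frac{(2t)^\ell\beta_\ell}{\sqrt{2\ell+1}}\le\MM(t)\le\sum_n(5t)^n\beta_n .
\end{equation}

\begin{lemma}\label{lem:growth}
Suppose that $I\subset\overline B(0,d)$ and $\#(I\cup J)\le m$, where $m\ge1$. Then
\begin{align}
\MM(t')&\le(2t'/t)^{2m}e^{d(t+t')}\MM(t)&&(0<t\le t'),\label{eq:g1}\\
\MM(t)&\le C^{m+dt}\max_{\ell\le C(m+dt)}t^\ell\beta_\ell&&(t\ge1).\label{eq:g2}
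\end{align}
Moreover, for every cap $D\subset\Sph$ of radius $1/10$,
\begin{equation}\label{eq:g3}
\MM(3)\le C^{m+d}\norm{F_{I,J}},\qquad
\norm{F_{I,J}}\le C^{m+d}\sup_D|F_{I,J}| .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $I\cap J=\emptyset$. By \eqref{eq:line} and the maximum principle, $\MM(t)$ equals $(1+t^2)^{\#J}$ times the supremum of $|\Lambda_{I,J}(e^{i\tau\lambda})|$ over all frames and $|\tau|\le t$. Apply Lemma~\ref{lem:newton}(ii) to $\phi=e^{i\tau\lambda}$ with $|\tau|\le t'$. When $t$ is replaced by $t'$, the supremum grows by a factor at most $(2t'/t)^{\#I}e^{d(t+t')}$. This proves \eqref{eq:g1}.

By \eqref{eq:beta} and \eqref{eq:g1},
\[
\sum_{\ell>n}(5t)^\ell\beta_\ell\le2^{-n}\MM(10t)\le2^{-n}20^{2m}e^{11dt}\MM(t).
\]
For some $n\le C(m+dt)$ the right side is at most $\MM(t)/2$. Absorbing this tail in \eqref{eq:beta} gives \eqref{eq:g2}, and hence the first inequality in \eqref{eq:g3}.

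Finally, parametrize by arc length $s$ a great circle through the center of $D$ and a maximum point of $|F_{I,J}|$. The restriction of $F_{I,J}$ is bounded by $\MM(3)$ for $|\im s|\le1$. The two-constants theorem gives $\norm{F_{I,J}}\le(\sup_D|F_{I,J}|)^\alpha\MM(3)^{1-\alpha}$ with an absolute $\alpha>0$. The second inequality in \eqref{eq:g3} now follows from the first.
\end{proof}

\section{Division and the splitting of an array}\label{sec:split}

In this section a region $S\subset\R^3$ used as an index stands for $Z\cap S$. Cubes have sides parallel to the axes. We write $x_Q$ for the center of $Q$ and $3Q$ for its concentric triple.

\subsection{Adding and removing factors}
\begin{lemma}\label{lem:div}
Let $Q$ be a cube of side $r$. Let $I\subset Z\cap Q$, let $J,J'\subset Z$ be disjoint from each other, and suppose that $\#(I\cup J\cup J')\le m$, where $m\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
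\item If $J'\subset3Q$, then $\norm{F_{I,J\cup J'}}\le C^{m+r}m^{\#J'}\norm{F_{I,J}}$.
\item If $J'\cap3Q=\emptyset$, then
\[
\norm{F_{I,J}}\prod_{y\in J'}|y-x_Q|\le C^{m+r}(1+m/r)^{3m}\norm{F_{I,J\cup J'}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Place the origin at $x_Q$. By \eqref{eq:line}, $|F_{I,J\cup J'}(\theta)|=|\Lambda_{I,J}(p)|$ with $p=\prod_{y\in J'}(\lambda-\lambda_y)$. Part (i) follows from Lemma~\ref{lem:newton}(i), with $t=1$ and $d=3r$, and \eqref{eq:g3}.

For (ii), divide $J'$ into three groups according to the coordinate of largest modulus. The groups can be removed one after another. It is therefore enough to prove the estimate with $(1+m/r)^m$, assuming that $|y_1|=\max_j|y_j|$ for all $y\in J'$. Then $|y_1|\ge3r/2$, and for $x\in\overline Q$,
\[
|y_1-x_1|\ge\tfrac23|y_1|\ge0.38|y|,\qquad|y-x|\le1.6|y| .
\]
Every $\theta$ with $|\theta-e_3|\le1/10$ has a frame with $|u-e_1|\le1/10$. In this frame
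\[
|\lambda_x-\lambda_y|\ge|u\cdot(y-x)|\ge|y|/5\ge r/4 .
\]
On the convex set $\{\lambda_x:x\in\overline Q\}$, Leibniz's rule thus gives
\[
|(1/p)^{(n)}|\le(8m/r)^n\prod_{y\in J'}\frac5{|y|}\qquad(n<m).
\]
Now $|F_{I,J}(\theta)|=|\Lambda_{I,J\cup J'}(1/p)|$. Lemma~\ref{lem:newton}(ii) with $t=1$ and the first inequality in \eqref{eq:g3} give the desired bound on the cap about $e_3$. The second inequality in \eqref{eq:g3} extends it to the sphere.
\end{proof}

\subsection{Division without a gap}
Lemma~\ref{lem:div}(ii) needs a gap between the retained and the eliminated sources. An arbitrary array need not have such a gap. The next result removes this hypothesis for a suitable grid.

\begin{proposition}[Splitting]\label{prop:split}
There is a partition of $\R^3$ into half-open cubes of side $M$ such that each cube $Q$ satisfies
\begin{equation}\label{eq:split}
\norm{F_Q}\prod_{y\in Z\setminus Q}(M+|y-x_Q|)\le C^M\norm{F_{Q,Z\setminus Q}} .
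\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: choice of the grid.}
Translate the standard grid of side $M$ by a vector uniformly distributed in $[0,M)^3$. Its cubes form generation $0$. Divide every cube into $27$ children, so that generation $n$ has side $r_n=3^{-n}M$. We call the cubes of generation $0$ \emph{outer} and, inductively, the $26$ noncentral children of each outer cube.

The outer cubes of generation $n$ have density $(26/27)^n$. Let $m_n$ be the number of sources in the union of their triples. The expectation of $m_n$ is at most $27(26/27)^nM$. Hence we can fix the translation so that
\begin{equation}\label{eq:mass}
\sum_{n\ge0}(n+1)m_n\le CM .
\end{equation}
In particular $m_n=0$ for all large $n$.

\emph{Step 2: passage to the children.}
Put
\[
N(I,J)=M^{-\#J}\norm{F_{I,J}},\qquad g(Q)=N(Q,3Q\setminus Q).
\]
Let $Q$ be an outer cube of generation $n$ that contains a source, so that $1\le\#(Z\cap3Q)\le m_n\le M$. We shall apply Lemma~\ref{lem:div} to $Q$ and to its children, with all index sets contained in $3Q$. In terms of $N$, each application costs a factor at most
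\[
B_n=\exp\big(C_1(r_n+(n+1)m_n)\big).
\]
Here $C_1$ is absolute, and we choose it so large that $B_n\ge53$.

Let $Q'$ be a child of $Q$; note that $3Q'\subset3Q$. Add the factors in $Q\setminus Q'$ by part (i), which eliminates these sources. Then remove the factors in $3Q\setminus3Q'$ by part (ii). This gives
\begin{equation}\label{eq:down}
g(Q')\le B_nN(Q',3Q\setminus Q')=B_nN(Q,3Q\setminus Q')\le B_n^2g(Q).
\end{equation}

\emph{Step 3: the central child.}
Let $Q^\circ$ be the central child, and let $Q'$ run over the other children. Then
\[
F_{Q^\circ,3Q\setminus Q}=F_{Q,3Q\setminus Q}-\sum_{Q'}F_{Q',3Q\setminus Q}.
\]
Since $3Q^\circ=Q$, part (ii) applies to the left side. Part (i) applies to each term of the sum. Therefore $\norm{F_{Q^\circ}}\le B_n\big(g(Q)+B_n\sum_{Q'}\norm{F_{Q'}}\big)$. As $F_Q=F_{Q^\circ}+\sum_{Q'}F_{Q'}$, we obtain
\begin{equation}\label{eq:up}
\norm{F_Q}\le B_n^3\max\Big\{g(Q),\ \max_{Q'}\norm{F_{Q'}}\Big\}.
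\end{equation}

\emph{Step 4: iteration.}
Start from a cube $Q_0$ of generation $0$ that contains a source. If the maximum in \eqref{eq:up} for $Q_n$ is not attained by $g(Q_n)$, let $Q_{n+1}$ be a noncentral child that attains it. This child is outer and contains a source. The process therefore stops at some $Q_s$. By \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:mass},
\[
\norm{F_{Q_0}}\le g(Q_s)\prod_{n\le s}B_n^3\le g(Q_0)\prod_{n\le s}B_n^5\le C^Mg(Q_0).
\]
Finally apply Lemma~\ref{lem:div}(ii) to $Q_0$, with $J=3Q_0\setminus Q_0$, $J'=Z\setminus3Q_0$ and $m=r=M$. The quantity $M+|y-x_{Q_0}|$ is at most $4M$ on $J$ and at most $2|y-x_{Q_0}|$ on $J'$. This proves \eqref{eq:split}.
\end{proof}

\section{Elimination of sources at a finite distance}\label{sec:near}

From now on constants may depend on $\delta$. Put $h=\log(2/\gamma)\ge\log2$.

\subsection{Two estimates for analytic functions}
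Let $\widetilde\Omega\subset\C^3$ be a bounded connected open neighborhood of $\overline\Omega$. We use two classical facts. The first is the Cartan--Remez estimate. If $u$ is plurisubharmonic on $\widetilde\Omega$, with $u\le1$ and $\sup_\Omega u\ge0$, then for every compact $K\subset\widetilde\Omega\cap\R^3$,
\begin{equation}\label{eq:cartan}
|\{x\in K:u(x)<-s\}|\le Ce^{-s/C}\qquad(s>0),
\end{equation}
with $C$ independent of $u$. It follows from \cite{B} by a finite chain of balls. The second is the weak-type bound
\begin{equation}\label{eq:weak}
\Big|\Big\{x\in\R:\Big|\sum_{j=1}^n\frac1{x-w_j}\Big|>s\Big\}\Big|\le\frac{Cn}s
\qquad(w_1,\dots,w_n\in\C),
\end{equation}
for which see \cite[Chapter 1]{N}.

\begin{lemma}\label{lem:analytic}
Let $f\not\equiv0$ be holomorphic on $\widetilde\Omega$, with values in a finite-dimensional Hermitian space. Suppose that $\sup_{\widetilde\Omega}|f|\le e^N\sup_\Omega|f|$, where $N\ge1$. If $E\subset\Omega$ and $|E|=\gamma|\Omega|$, then
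\begin{align}
\avg E\log|f|&\ge\log\sup_\Omega|f|-CNh,\label{eq:a1}\\
\avg E\log\sum_{|\alpha|\le3}\frac{|\partial^\alpha f|}{N^{|\alpha|}}&\le\avg E\log|f|+Ch .\label{eq:a2}
\end{align}
The constant depends only on $\Omega$ and $\widetilde\Omega$.
\end{lemma}
\begin{proof}
Normalize $\sup_\Omega|f|=1$. Integrating \eqref{eq:cartan} in $s$, with $u=N^{-1}\log|f|$, gives \eqref{eq:a1}. We next show that
\begin{equation}\label{eq:half}
\int_\Omega\big(|\partial_jf|/|f|\big)^{1/2}\le C\sqrt N\qquad(j=1,2,3).
\end{equation}

Suppose first that $f$ is scalar. Cover $\overline\Omega$ by finitely many cubes that are small compared with the distance from $\overline\Omega$ to $\partial\widetilde\Omega$. Let $S$ be a segment that crosses one of them in the direction $e_j$, and put $n_S=1+N-\log\sup_S|f|$. Jensen's formula and the Borel--Carath\'eodory inequality give, on $S$,
\[
\frac{\partial_jf}f=\sum_{l\le Cn_S}\frac1{x_j-w_l}+O(n_S).
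\]
By \eqref{eq:weak}, $\int_S|\partial_jf/f|^{1/2}\le C\sqrt{n_S}$. By \eqref{eq:cartan}, the mean of $n_S$ over the parallel segments is at most $CN$. This proves \eqref{eq:half} for scalar $f$.

In general, let $X$ be a standard complex Gaussian vector and $f_X=X\cdot f$. For every vector $v$ we have $\mathbb E\log|X\cdot v|=\log|v|+c_0$, with $c_0$ absolute. Jensen's inequality therefore gives
\[
\big(|\partial_jf|/|f|\big)^{1/2}\le\mathbb E\,|\partial_jf_X/f_X|^{1/2}.
\]
On a slightly smaller complex neighborhood, the mean value inequality gives $\mathbb E\sup|f_X|^2\le C\int_{\widetilde\Omega}|f|^2\le Ce^{2N}$. Also $\mathbb E\log\sup_\Omega|f_X|\ge c_0$. Hence $f_X$ satisfies the hypothesis on that neighborhood with an exponent of expectation at most $CN$. Taking expectations in the scalar estimate proves \eqref{eq:half}.

By concavity and \eqref{eq:half}, the function $f_1=(f,N^{-1}\nabla f)$ satisfies
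\[
\avg E\log(|f_1|/|f|)\le2\log(1+C/\gamma)\le Ch .
\]
Cauchy's inequality shows that $f_1$ fulfils the hypothesis on a smaller neighborhood, with $CN$ in place of $N$. Repeating this step twice yields \eqref{eq:a2}.
\end{proof}

\subsection{The radiated field of a cluster}
Let $\Phi(x)=e^{-i|x|}/|x|$ and
\[
U_{I,J}(x)=\sum_{z\in I}a_z\Big(\bigotimes_{y\in J}\Pi(i\nabla)(z-y)\Big)\Phi(x-z).
\]
Since $i\nabla$ acts on far fields as multiplication by $\theta$, the far field of $U_{I,J}$ is $F_{I,J}$. Also $U_{I,J}=U_{I\setminus J,J}$ and $U_{Z,\emptyset}=U$. For the given set $E\subset R\Omega$ put
\[
\mm(f)=R\exp\Big(\avg E\log|f|\Big).
\]
A ball $\overline B(x_0,d)$ is \emph{admissible} if either $x_0=0$ and $d=R$, or $|x_0|\le R$ and $0\le d\le\delta R/2$. Any set of sources within distance $d$ of one source lies in an admissible ball of radius at most $2d/\delta$.

\begin{lemma}\label{lem:cluster}
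There is a neighborhood $\widetilde\Omega$, depending only on $\delta$, with the following property. Let $I$ lie in an admissible ball $\overline B(x_0,d)$. Put $N=M+d$ and $t=1+N/R$, and compute $\MM$ with the origin at $x_0$. Then $W=e^{i|x-x_0|}U_{I,J}$ extends holomorphically to $R\widetilde\Omega$, and
\begin{equation}\label{eq:W}
R\sup_{R\widetilde\Omega}|W|\le C^N\MM(t),\qquad
\MM(t)\le C^NR\sup_{R\Omega}|W| .
\end{equation}
Consequently
\begin{equation}\label{eq:local}
\norm{F_{I,J}}+R\sup_{R\Omega}|U_{I,J}|\le e^{CNh}\,\mm(U_{I,J}).
\end{equation}
\end{lemma}
\begin{proof}
Write $x-x_0=r\xi$ with $r=|x-x_0|$. For $r>d$, the expansion in spherical Hankel functions \cite[Chapter 2]{CK} reads
\begin{gather}
rW=\sum_\ell H_\ell(r)Y_\ell(\xi),\label{eq:hankel}\\
H_\ell(r)=\sum_{n=0}^\ell\frac{(\ell+n)!}{n!\,(\ell-n)!}(2ir)^{-n}
=\int_0^\infty e^{-s}P_\ell(1-is/r)\dd s .\notag
\end{gather}
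The last equality follows from \eqref{eq:legendre}.

\emph{Upper bound.}
On $R\Omega$ we have $r\ge\delta R$ and $d/r\le1/(1+\delta)$. Continue $r$ and $\xi\in\mathcal Q$ holomorphically in $x$. By \eqref{eq:gutzmer} and \eqref{eq:legendre}, we can choose $0<\varepsilon<1/10$ and then $\widetilde\Omega$ so that, on $R\widetilde\Omega$,
\[
|r|\ge\frac{\delta R}2,\qquad
\frac{(1+\varepsilon)^2d}{|r|}\le1-\varepsilon,\qquad
|Y_\ell(\xi)|\le\sqrt{2\ell+1}\,(1+\varepsilon)^\ell\beta_\ell .
\]
Put $t'=2t+(1+\varepsilon)^2s/|r|$. Since $|P_\ell(1-is/r)|\le(3+2s/|r|)^\ell$, estimate \eqref{eq:beta} gives
\[
|P_\ell(1-is/r)Y_\ell(\xi)|\le(2\ell+1)(1+\varepsilon)^{-\ell}\MM(t').
\]
We have $dt\le2N$ and $t'/t\le2+Cs/N$. Summing over $\ell$ and using \eqref{eq:g1}, we find
\[
\sum_\ell|H_\ell(r)Y_\ell(\xi)|\le Ce^{6N}\MM(t)\int_0^\infty(4+Cs/N)^{2N}e^{-\varepsilon s}\dd s\le C^N\MM(t).
\]
The convergence is uniform. This proves the holomorphic extension and the first bound in \eqref{eq:W}.

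\emph{Lower bound.}
For real $r$ one has \cite[\S10.49]{DLMF}
\[
|H_\ell(r)|^2=\sum_{n=0}^\ell\frac{(2n)!\,(\ell+n)!}{(n!)^2(\ell-n)!}(2r)^{-2n},
\]
so $|H_\ell(r)|\ge\max\{1,\ell!\,r^{-\ell}\}$. As $N^\ell\le e^N\ell!$, this implies $t^\ell\le6^\ell e^N|H_\ell(3R)|$. The sphere $r=3R$ lies in $R\Omega$. Orthogonality in \eqref{eq:hankel} therefore gives $|H_\ell(3R)|\beta_\ell\le3R\sup_{R\Omega}|W|$. The second bound in \eqref{eq:W} follows from \eqref{eq:g2}.

By \eqref{eq:W}, Lemma~\ref{lem:analytic} applies to $x\mapsto W(Rx)$ with exponent $CN$, unless $W\equiv0$. In either case \eqref{eq:local} follows.
\end{proof}

\subsection{Removing one source}
The loss in \eqref{eq:local} is exponential in the radius $d$. Eliminating a source, by contrast, costs only a factor linear in $d$.

\begin{lemma}\label{lem:step}
Let $R\ge M$. Suppose that $Z\setminus J$ lies in an admissible ball of radius $d$, and let $z\in Z\setminus J$. Then
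\[
\mm(U_{Z,J\cup\{z\}})\le e^{Ch}(M+d)\,\mm(U_{Z,J}).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a differential identity.}
Place the origin at the center of the ball. Put $n=\#J$, $G=F_{Z,J}$, $\eta=\eta(0)$ and $f(\tau)=\Lambda_{Z,J}(e^{i\tau\lambda})$. By \eqref{eq:line},
\[
F_{Z,J\cup\{z\}}(\theta)=\big(-if'(0)-\lambda_zf(0)\big)\eta^{\otimes(n+1)} .
\]
Differentiate \eqref{eq:line} at $\tau=0$. Since $\eta'(0)=-\sqrt2\,\theta$, we get
\[
f'(0)\eta^{\otimes(n+1)}=(\zeta\cdot\nabla G)\otimes\eta+\sqrt2\sum_{s=1}^n\iota_s(\theta)G,
\]
where $\iota_s(\theta)$ inserts $\theta$ as the $s$th tensor factor. The rotation fields $L=\theta\times\nabla$ satisfy $\zeta\cdot\nabla=-i\,\zeta\cdot L$, and $\zeta_j\eta=\Pi(\theta)e_j$. Hence
\begin{equation}\label{eq:raise}
F_{Z,J\cup\{z\}}=-\sum_{j=1}^3(L_jG)\otimes\Pi(\theta)e_j
-i\sqrt2\sum_{s=1}^n\iota_s(\theta)G-G\otimes\Pi(\theta)z .
\end{equation}
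Consider the finite linear combinations of derivatives of the functions $\Phi(x-y)$, $y\in Z$. The operators $i\nabla$ and $x\times\nabla$ preserve this class, and they act on far fields as $\theta$ and $L$. By Rellich's lemma \cite{CK} and analyticity, the far field determines such a function off $Z$. Thus \eqref{eq:raise} holds for the radiated fields, with $\theta$ replaced by $i\nabla$ and $L$ by $x\times\nabla$. Since $\Pi$ is quadratic, $n\le M$ and $|z|\le d$, we obtain, with $N=M+d$,
\begin{equation}\label{eq:pointwise}
|U_{Z,J\cup\{z\}}|\le C\sum_{|\alpha|\le2}
\Big(|\partial^\alpha(x\times\nabla)U_{Z,J}|+N|\partial^\alpha U_{Z,J}|\Big).
\end{equation}

\emph{Step 2: logarithmic averages.}
Write $U_{Z,J}=e^{-i|x|}W$ and put
\[
\Theta=\sum_{|\alpha|\le3}(R/N)^{|\alpha|}|\partial^\alpha W| .
\]
The operator $x\times\nabla$ commutes with multiplication by $e^{-i|x|}$. On the shell we have $\delta\le\delta R\le|x|\le CR$, so the first two derivatives of $e^{-i|x|}$ are bounded. Since $N\le2R$, the right side of \eqref{eq:pointwise} is at most $CN\Theta$. If $W\equiv0$ there is nothing to prove. Otherwise \eqref{eq:W} and \eqref{eq:a2}, applied to $x\mapsto W(Rx)$, give
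\[
\mm(\Theta)\le e^{Ch}\mm(W)=e^{Ch}\mm(U_{Z,J}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freq}}
By Jensen's inequality, $\mm(U)\le R\big(\avg E|U|^2\big)^{1/2}$. If $R<M$, then \eqref{eq:near} follows from \eqref{eq:local} with $I=Z$, $J=\emptyset$ and $d=R$. Suppose from now on that $R\ge M$.

\emph{Step 1: elimination from the outside inwards.}
Fix $z\in Z$ and $0\le d_0\le2M$, and let $J=\{y\in Z:|y-z|>d_0\}$. Eliminate the points of $J$ in order of decreasing distance from $z$. When $y$ is to be eliminated, the remaining sources lie in an admissible ball of radius at most $C|y-z|$, so Lemma~\ref{lem:step} applies. At the end they lie in an admissible ball of radius at most $CM$, so \eqref{eq:local} applies with $N\le CM$. Therefore
\begin{equation}\label{eq:chain}
\norm{F_{Z,J}}\le e^{CMh}\,\mm(U)\prod_{y\in J}(M+|y-z|).
\end{equation}

\emph{Step 2: reassembling the field.}
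Let $Q$ be a cube of Proposition~\ref{prop:split} that contains a source $z$, and take $d_0=2M$. Then $J\cap Q=\emptyset$, and $Z\setminus J$ lies in a closed cube of side $4M$. Add the factors in $Z\setminus(J\cup Q)$ by Lemma~\ref{lem:div}(i). Since $|z-x_Q|\le M$, estimate \eqref{eq:chain} gives
\[
\norm{F_{Q,Z\setminus Q}}\le e^{CMh}\,\mm(U)\prod_{y\in Z\setminus Q}(M+|y-x_Q|).
\]
The product cancels against the one in \eqref{eq:split}, so
\[
\norm{F_Q}\le e^{CMh}\,\mm(U).
\]
The sources in $Q$ lie in an admissible ball for which $N\le CM$ and $t\le3$. By \eqref{eq:W} and \eqref{eq:g3}, $R\sup_{R\Omega}|U_{Q,\emptyset}|\le C^M\norm{F_Q}$. At most $M$ cubes contain a source. Summing over them proves \eqref{eq:near}, because $e^{h}=2/\gamma$.

\emph{Step 3: the far-field statements.}
Fix $\delta=1/5$ and keep the sources fixed. Apply \eqref{eq:near} to $E=\{x\in R\Omega:x/|x|\in\Gamma\}$ and let $R\to\infty$. This gives \eqref{eq:far}.

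For \eqref{eq:coef}, use \eqref{eq:chain} with $d_0=0$ and $E=R\Omega$. Then $\limsup_{R\to\infty}\mm(U)\le\sup_{\Sph}|F|$, while
\[
|F_{Z,Z\setminus\{z\}}(\theta)|=|a_z|\prod_{y\ne z}|\theta\times(z-y)| .
\]
The spherical mean of $\log|\theta\times x|$ is $\log(2|x|/e)$. The supremum of the last product is therefore at least $(2/e)^{M-1}\prod_{y\ne z}|z-y|$, and \eqref{eq:coef} follows.\qed

\section{Observability, stability and the control cost}\label{sec:time}

\subsection{Proof of Theorem~\ref{thm:time}}
Use the transform $\widehat q(\omega)=\int q(t)e^{-i\omega t}\dd t$. For $\omega>0$, let $U_\omega$ and $F_\omega$ be the functions of Theorem~\ref{thm:freq} with $\varkappa=\omega/c$ and $a_j=\widehat q_j(\omega)$. Then $\widehat w(\omega,\cdot)=\rho U_\omega/(4\pi)$. Since the amplitudes are real, Plancherel's theorem gives
\[
\Ob_\Gamma(w)=\frac{\kappa_0}\pi\int_0^\infty\omega^2\Big(\avg\Gamma|F_\omega|^2\Big)\dd\omega,\qquad
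\Ob_E(w)=\frac{\kappa_0}\pi\int_0^\infty\omega^2\Big(\frac{R^2}{|E|}\int_E|U_\omega|^2\Big)\dd\omega .
\]
The constants in \eqref{eq:near} and \eqref{eq:far} do not depend on $\omega$. Hence
\begin{equation}\label{eq:master}
\frac{\kappa_0}\pi\int_0^\infty\omega^2\sup_{\Sph}|F_\omega|^2\dd\omega\le(2/\gamma)^{CM}\,\Ob(w).
\end{equation}
By \eqref{eq:AS} the left side is at least $\E(w)$, which proves (i). Part (ii) is part (i) for $w-\widetilde w$, which has at most $2M$ sources.

For (iii) we use the time limitation as in \cite[Theorem 4.1]{AS}. Since $|\widehat{q_j'}|^2\le T\norm{q_j'}_{L^2}^2$,
\[
\frac1\pi\int_{1/T}^\infty\omega^2|\widehat q_j|^2\dd\omega\ge\Big(1-\frac1\pi\Big)\norm{q_j'}_{L^2}^2 .
\]
For $\omega\ge1/T$, each factor in \eqref{eq:coef} is at least $|z_j-z_l|/(McT+|z_j-z_l|)$. Inserting \eqref{eq:coef} into \eqref{eq:master} proves (iii).

For (iv), choose $0\ne g\in C_c^\infty(0,T)$ and put
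\[
z_j=(j-1)\varepsilon e_3,\qquad q_j=(-1)^{j-1}\binom{M-1}{j-1}g,\qquad
\Gamma=\{|\theta_3|<\gamma\}.
\]
Then $|\Gamma|=4\pi\gamma$, and Taylor's formula gives
\[
\sum_jq_j'(s+\theta\cdot z_j/c)=(-\varepsilon\theta_3/c)^{M-1}g^{(M)}(s)+O(\varepsilon^M),
\]
with support in a fixed $s$-interval. Thus $\Ob_\Gamma(w)/\E(w)\to\gamma^{2M-2}$ as $\varepsilon\to0$. For fixed $\varepsilon$ and $E=\{x\in R\Omega:x/|x|\in\Gamma\}$, formula \eqref{eq:wave} gives $\lim_{R\to\infty}\Ob_E(w)\le\Ob_\Gamma(w)$. This proves (iv) in both cases.\qed

\medskip
For $M\ge2$ and $\gamma\le1/2$ we have $\gamma^{-(2M-2)}\ge(2/\gamma)^{M/2}$. In this range the logarithm of the best observability constant is therefore comparable to $M\log(2/\gamma)$.

\subsection{Locations and quiet zones}
\begin{corollary}[Stability of the positions]\label{cor:pos}
In Theorem~\ref{thm:time}\textup{(ii)}, let $\widetilde z_l$ be the sources of $\widetilde w$, and put $\varrho(x,y)=|x-y|/(2McT+|x-y|)$. Then, for every $j$,
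\[
\kappa_0\norm{q_j'}_{L^2}^2\prod_{l\ne j}\varrho(z_j,z_l)^2\prod_l\varrho(z_j,\widetilde z_l)^2
\le(2/\gamma)^{CM}\,\Ob(w-\widetilde w).
\]
\end{corollary}
\begin{proof}
The left side vanishes if $z_j$ is a source of $\widetilde w$. Otherwise $w-\widetilde w$ has amplitude $q_j$ at $z_j$, and Theorem~\ref{thm:time}(iii) applies to it. Points common to both arrays only contribute extra factors $\varrho\le1$.
\end{proof}

Thus each active source of a fixed wave $w$ lies within $O\big(\Ob(w-\widetilde w)^{1/(2M)}\big)$ of a source of $\widetilde w$ as the misfit tends to zero. If the $\widetilde z_l$ have a fixed minimal separation, only one factor can be small, and the distance is $O\big(\Ob(w-\widetilde w)^{1/2}\big)$.

\begin{corollary}[Volume of a quiet zone]
Let $w\ne0$ have $M$ sources in $\overline B(0,R)$, and let $\varepsilon>0$. The points $x\in R\Omega$ at which
\[
\frac{4\pi cR^2}k\int_0^\infty|\partial_tw(t,x)|^2\dd t\le\varepsilon\,\E(w)
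\]
occupy at most the fraction $2\varepsilon^{1/(CM)}$ of the shell.
\end{corollary}
\begin{proof}
If this set has relative measure $\gamma>0$, take it as $E$ in Theorem~\ref{thm:time}(i). This gives $1\le(2/\gamma)^{CM}\varepsilon$.
\end{proof}

\subsection{The control cost of an arbitrary configuration}
Two-sided long-time estimates for $c_T$ are given in \cite{AS} for regular simplices, including pairs, and for three equally spaced collinear points.

\begin{corollary}
For every configuration of $M$ distinct points and every $T>0$,
\[
c_T\ge C^{-M}\min_j\prod_{l\ne j}\Big(\frac{|z_j-z_l|}{McT+|z_j-z_l|}\Big)^2,
\]
with $C$ absolute. For every fixed collinear configuration, $c_T\asymp T^{-2(M-1)}$ as $T\to\infty$.
\end{corollary}
\begin{proof}
Take $\Gamma=\Sph$ in Theorem~\ref{thm:time}(iii) and sum over $j$. For the upper bound we may assume $M\ge2$. By \cite[Proposition 7.6]{AS}, $c_T=O(T^{-2p})$ whenever nonzero real weights on the sources annihilate all polynomials of degree less than $p$. For collinear points the weights of the divided difference do so with $p=M-1$.
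\end{proof}

\section{Conclusions}
In a homogeneous three-dimensional medium, the energy of a wave emitted by $M$ fixed monopoles is controlled by its recording on any set of positive measure in an exterior shell or in the far field. Apart from the proportions of the shell, the constant depends only on $M$ and on the relative measure of the set. The terminal state is therefore stably determined without knowledge of the array. The mutual distances enter only when one asks for individual amplitudes or positions.

We have not determined the best constant in the exponent $CM$, nor the exact long-time exponent of $c_T$ for every noncollinear array. The proof does not cover data on a surface at finite distance, variable coefficients, or dimension two, where the complexified circle contains no line.

\end{document}
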